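# Non-Discriminatory Personalized Pricing in Oligopoly: From Irrelevance to Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing firms observe consumers' values and quote every consumer a personalized price at or above cost. Each firm must offer the same price distribution to every protected group. Suppose that no firm's unregulated market shares, summed over the groups, exceed one. Then every equilibrium either reproduces the unregulated outcome, or strictly raises industry profit and strictly lowers consumer surplus. The threshold is sharp. Under it, for duopolies and symmetric markets, we give an exact condition for the unregulated outcome to survive. In some symmetric duopolies, every equilibrium is perfectly collusive. In symmetric markets with sufficiently many firms and bounded conditional densities, no equilibrium changes what anyone pays.

## 1 Introduction

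**Motivation.** Disparate-impact rules compare the prices a firm offers to different protected groups. Strack and Yang (2025) model such a rule as equality of price distributions among equally costly consumers, and solve the problem of a fully informed monopolist. Without the rule, that monopolist takes all the surplus. With it, consumers in both groups typically keep some.

The leading applications, credit and insurance, have several sellers. There, a consumer is protected by the offers she turns down, because they limit what her preferred seller can charge. Rejected offers are also a firm's cheapest way to equalize its price distributions. Compliance may therefore use up the offers that keep prices low. We ask when this happens and who pays for it.

**Results.** We allow any finite numbers of firms and groups and arbitrary bounded value distributions. Firms observe values, quote every consumer, and do not price below cost. Equilibria exist, and each one decomposes into all-pay contests, one per consumer (Propositions 1 and 2). This lets us describe all equilibria, including mixed and asymmetric ones.

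Add up a firm's unregulated market shares across the protected groups, and let $s$ be the largest such sum.

- **A sharp threshold** (Theorem 1). If $s\le1$, no firm loses from the constraint, and consumers who gain receive at most $s$ times what other consumers lose. Unless the outcome is unchanged, consumer surplus strictly falls. For any shares with $s>1$, there is a market in which it strictly rises.
- **An exact test for harm** (Theorem 2). In duopolies and symmetric markets with $s\le 1$, an explicit family of inequalities decides whether the unregulated outcome remains an equilibrium outcome. In the uniform Hotelling model with a high base value, it does so exactly when the two groups' transport costs differ by a factor of at most $1/\ln2$.
- **Collusion** (Theorem 3). Take a duopoly that splits each of two groups evenly, with Hotelling tastes in the poorer group. As the richer group's values are scaled up, the poorer group's surplus tends to zero in every equilibrium. If the richer consumers are captive and have high enough values, every equilibrium gives exactly the joint-monopoly outcome.
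- **Irrelevance** (Theorem 4). If every firm is rarely among a consumer's top two choices, with near-ties weighted logarithmically, every equilibrium reproduces the unregulated outcome.

When $s\le1$, no weaker restriction on offers can raise consumer surplus either. A restriction on transactions can (Section 5).

**Related Literature.** The constraint is that of Strack and Yang (2025), whose numbering we follow. Their Corollary 1 shows that a monopolist extracts all gains from trade when enough consumers are not worth serving. We borrow the idea of balancing price distributions with rejected offers. The new issue is that these offers determine the demand facing rivals. Our unregulated benchmark is that of Thisse and Vives (1988) and Rhodes and Zhou (2024).

Limits on price differences are known to be able to soften competition (Cooper 1986; Corts 1998; Hviid and Waddams Price 2012; Yang, Fu, Gao and Chen 2024). Those models link a few posted prices, whereas here prices remain fully personalized. The closest work in its message is Gentile Passaro, Kojima and Pakzad-Hurson (2024), where an equal-pay law leads identical employers to segregate by group. Their law forces a single wage on a firm that hires from both groups, and a competitive outcome always survives it. Gradwohl, Shapira and Tennenholtz (2025) show that individually fair classifiers can be jointly unfair, in a model without prices. To our knowledge, equilibrium under Strack and Yang's constraint has not been analyzed for competing firms.

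Three tools are adapted from elsewhere. Multipliers turn a constrained game into separate all-pay contests in the Colonel Blotto literature (Roberson 2006), and Lemma 1(iii) parallels Siegel (2009). Losing firms randomize to discipline a winner in Blume (2003) and Bergemann, Brooks and Morris (2025). The existence proof follows the approach of Dasgupta and Maskin (1986) and Reny (1999).

Section 2 sets up the model and Section 3 analyzes equilibria. Section 4 develops the welfare implications, Section 5 gives extensions, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

There are $n\ge2$ firms and a unit mass of consumers, each buying at most one product. The constraint compares equally costly consumers, so we fix a cost level and measure values and prices net of it.

**Consumer Types.** A type is $\omega=(v,\theta,r)$. The protected characteristic $\theta$ takes $k$ values, with population shares $\alpha_\theta>0$. Given $\theta$, the value vector $v\in[0,\bar v]^n$ has an arbitrary distribution $F_\theta$. The payoff-irrelevant index $r$ is independent and uniform on $[0,1]$. All firms observe $\omega$.

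We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation within group $\theta$. The market is *symmetric* if every $F_\theta$ is invariant under permutations of the firms.

**Pricing Rules.** Prices lie in $P=[0,\bar p]$, where $\bar p>\bar v$. Firms simultaneously choose *pricing rules*, which are measurable maps $\omega\mapsto\sigma_i(\omega)\in\Delta(P)$. Given $\omega$, the prices $p_i\sim\sigma_i(\omega)$ are independent.

A consumer accepts the offer with the highest surplus $v_i-p_i$ if that surplus is nonnegative. Ties go to the higher-valued product, and remaining ties are split uniformly. Her surplus is $U=\max_i(v_i-p_i)^+$.

**Definition 1.** A rule $\sigma_i$ is *non-discriminatory* if $p_i$ has the same law $H_i$ in every group. An *equilibrium* is a Nash equilibrium of the game in which firms are restricted to such rules.

Excluding prices below cost is the usual dominance refinement. Raising those prices to cost preserves the constraint and never lowers the firm's profit.

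Given the rivals' rules, let $R_i(\omega,p)$ be firm $i$'s expected revenue from offering $p$ to type $\omega$. Let $R_i^*(\omega)=\sup_pR_i(\omega,p)$, and let $\Pi_i=\mathbb E[R_i(\omega,p_i)]$ be the firm's profit.

**The Unregulated Benchmark.** Let $v_{(1)}\ge v_{(2)}$ be the two highest values, and put
$$d=v_{(1)}-v_{(2)},\qquad d_i=\Big(v_i-\max_{j\ne i}v_j\Big)^+ .$$
Without regulation, each consumer pays $d$ and keeps $v_{(2)}$, and firm $i$ earns $\Pi_i^0=\mathbb E[d_i]$. An equilibrium is *neutral* if, almost surely, the consumer pays $d$ and keeps $v_{(2)}$. The total gains and losses of consumers are
$$\mathrm{Gain}=\mathbb E\big[(\mathbb E[U\mid\omega]-v_{(2)})^+\big],\qquad \mathrm{Loss}=\mathbb E\big[(v_{(2)}-\mathbb E[U\mid\omega])^+\big].$$

**Market Shares.** Let $m_i(v)=\mathbf 1\{v_i=v_{(1)}>0\}/\#\{j:v_j=v_{(1)}\}$. Firm $i$'s benchmark share of group $\theta$ is $\mathbb E_\theta[m_i]$. Define
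$$s_i=\sum_\theta\mathbb E_\theta[m_i],\qquad s=\max_is_i .$$
The sum is not weighted by group size. In a symmetric market, $s\le k/n$.

## 3 Equilibrium Non-Discriminatory Pricing

### 3.1 Equilibrium as a Family of All-Pay Contests

**Proposition 1 (Existence).** *Every market has an equilibrium.*

The constraint links a firm's offers to all consumers. The next result separates them.

**Proposition 2 (Contest Representation).** *A profile of non-discriminatory rules is an equilibrium if and only if, for each firm $i$, there are continuous functions $\lambda_{i,\theta}:P\to\mathbb R_+$ and a number $K_i\ge0$ such that*
$$\min_p\lambda_{i,\theta}(p)=0\ \text{ for all }\theta,\qquad \sum_\theta\alpha_\theta\lambda_{i,\theta}(p)=K_i\ \text{ for all }p,\tag{1}$$
*and, almost surely, $p_i$ maximizes $R_i(\omega,\cdot)-\lambda_{i,\theta}(\cdot)$.*

The firm acts as if it paid a fee $\lambda_{i,\theta}(p)$ for each quote, whether or not the quote is accepted. By (1), the fee never exceeds $K_i/\alpha_\theta$. Fix any such fees, and call
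$$\phi_i(\omega)=\sup_p\,[R_i(\omega,p)-\lambda_{i,\theta}(p)]$$
the firm's *rent* from type $\omega$.

**Lemma 1.** *In every equilibrium:*

*(i) $\Pi_i=K_i+\mathbb E[\phi_i]$, and $\phi_i\ge\max\{0,\,R_i^*-K_i/\alpha_\theta\}$.*

*(ii) $p_i\ge K_i$ almost surely.*

*(iii) For almost every $\omega$, at most one firm has $R_i(\omega,p_i)$ almost surely bounded away from zero. In particular, at most one firm has a positive rent.*

*(iv) If $K_i=0$ for all $i$, the equilibrium is neutral.*

So whenever the constraint changes the outcome, some firm keeps every one of its quotes above a floor $K_i>0$. With one group, (1) forces $K_i=0$, and part (iv) confirms that the benchmark outcome is unique.

### 3.2 The Effect of the Constraint

**Theorem 1 (A Sharp Threshold).** *Suppose $s\le1$. In every equilibrium:*

*(i) $\Pi_i\ge\Pi_i^0+(1-s_i)K_i$ for every firm $i$.*

*(ii) $\mathrm{Gain}\le s\cdot\mathrm{Loss}$.*

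*(iii) Either the equilibrium is neutral, or industry profit is strictly higher and consumer surplus is strictly lower than in the benchmark.*

*Conversely, take any population shares and any benchmark market shares with $s>1$. There is a market with these shares in which every equilibrium has strictly higher consumer surplus than the benchmark.*

The hypothesis can be checked without estimating demand. With two groups, it holds whenever no firm serves more than half of either group. A firm then has enough non-customers in each group to receive copies of the prices it charges its customers in the other group. It can secure its benchmark profit, and it may gain when rivals' rejected offers rise.

Part (ii) limits the use of the constraint for redistribution. Weighted consumer surplus cannot rise under any welfare weights in $[s,1]$. With ten symmetric firms and two groups, every dollar gained by some consumers costs other consumers at least five.

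## 4 Welfare Implications

### 4.1 When Harm Is Unavoidable

To keep its benchmark sales, firm $i$ must offer group $\theta$ the prices described by the measure $\mu_{i,\theta}(A)=\mathbb P_\theta[d_i\in A]$ on $(0,\bar p]$. Let $\bar\mu_i$ be the smallest measure with $\bar\mu_i\ge\mu_{i,\theta}$ for all $\theta$. Its density is the pointwise maximum of their densities with respect to their sum. Compliance then requires the additional offers
$$\nu_{i,\theta}=\bar\mu_i-\mu_{i,\theta}$$
to group $\theta$. These must be placed without tempting a rival to raise its price.

For each consumer, rank the firms by value, using $r$ to break ties uniformly. For $y>0$, let
$$\kappa_i(\omega,y)=\begin{cases}0&\text{if $i$ is first and }v_i>0,\\[2pt] \dfrac{d}{d+\min\{y,v_{(2)}\}}&\text{if $i$ is second and }v_i>0,\\[8pt] 1&\text{otherwise.}\end{cases}$$
The middle expression measures how often the runner-up can quote at least $y$ while still holding the first firm's revenue to $d$. The relevant condition is
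$$\nu_{i,\theta}([y,\bar p])\le\mathbb E_\theta[\kappa_i(\omega,y)]\qquad\text{for all }i,\ \theta,\text{ and }y\in(0,\bar p].\tag{N}$$

**Theorem 2 (Neutrality).**

*(i) In any market, (N) implies that a neutral equilibrium exists.*

*(ii) Suppose $s\le1$, and that the market is symmetric or $n=2$. If (N) fails, every equilibrium has strictly higher industry profit and strictly lower consumer surplus than the benchmark.*

Condition (N) does not involve group sizes. An arbitrarily small group can therefore rule out the benchmark outcome.

**Corollary 1.** *In symmetric markets, no equilibrium raises consumer surplus if $n\ge k$, and a neutral equilibrium exists if $n\ge k+1$. Neither bound can be lowered.*

**An Example with Hotelling Demand.** Let $n=2$ and $\theta\in\{l,h\}$. A consumer at a uniform location $x\in[0,1]$ has values $(V-\tau_\theta x,\ V-\tau_\theta(1-x))$, where $0<\tau_l<\tau_h\le V/2$. Then $s=1$, $v_{(2)}\ge\tau_h$, and $d$ is uniform on $[0,\tau_\theta]$.

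The measure $\nu_{i,l}$ has density $1/(2\tau_h)$ on $(\tau_l,\tau_h]$. For group $l$ and $y\in[\tau_l,\tau_h]$, condition (N) reads
$$1-\frac y{\tau_h}\le1-\frac y{\tau_l}\ln\Big(1+\frac{\tau_l}y\Big),\qquad\text{that is,}\qquad \frac{\tau_h}{\tau_l}\ln\Big(1+\frac{\tau_l}y\Big)\le1 .$$
This is tightest at $y=\tau_l$. For smaller $y$, the left side of (N) is unchanged and the right side is larger. For $y>\tau_h$, the left side is zero in both groups. For $y\le\tau_h$, group $h$ has a weakly smaller left side and a larger right side than group $l$.

A neutral equilibrium therefore exists if and only if
$$\tau_h/\tau_l\le1/\ln2\approx1.44 .$$
Beyond this ratio, consumer surplus falls in every equilibrium.

### 4.2 Collusion and Who Pays for It

The harm can amount to the entire surplus of the lower-value group.

**Assumption 1.** There are two firms and two groups, $l$ and $h$. Each firm is strictly preferred by half of each group. For some constant $b$, almost every $l$-consumer has $v_{(2)}\le b\le v_{(1)}\le1$.

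The bound of one is a normalization. Hotelling tastes satisfy the condition on $b$, with $b$ equal to the value at the midpoint. The assumption allows the products to be nearly perfect substitutes for $l$-consumers, who then keep nearly all gains from trade in the benchmark.

**Theorem 3 (Collusion).** *Let Assumption 1 hold.*

*(i) Suppose almost every $h$-consumer has $v_{(2)}=0$ and $v_{(1)}>1/\alpha_h$. Then, in every equilibrium, almost every consumer pays her full value for her preferred product.*

*(ii) Take any $F_h$ allowed by Assumption 1, and multiply the values of $h$-consumers by $t$. As $t\to\infty$, the surplus $\mathbb E_l[U]$ tends to zero, uniformly over equilibria.*

Each firm wants to charge its half of the $h$-group more than any $l$-consumer would pay. It must then quote those prices to half of the $l$-group too. This leaves it with just enough affordable quotes for its own $l$-customers, so poaching one of the rival's customers means giving up one of its own. The constraint thus enforces a division of the market, with no need for repeated interaction.

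### 4.3 Markets with Many Firms

Corollary 1 gives a neutral equilibrium but leaves room for harmful ones. These disappear in sufficiently fragmented markets. Let $z(v)=\ln(v_{(1)}/d)$, with $z=0$ if $v_{(1)}=0$ and $z=\infty$ if $d=0<v_{(1)}$.

**Theorem 4 (Irrelevance).** *Every equilibrium is neutral if, for every firm $i$,*
$$2s_i+\sum_\theta\mathbb E_\theta\big[z(v)\,\mathbf 1\{i\text{ is ranked first or second}\}\big]<1.\tag{2}$$
*In a symmetric market, (2) holds if $n>2k+2\sum_\theta\mathbb E_\theta[z]$. If, in addition, each $v_i$ has density at most $M$ conditional on $\theta$ and the other values, it suffices that $n>2k\,(2+\ln(nM\bar v))$.*

**Remark 1.** Some restriction on ties is needed. Let $l$-consumers value every product at $1$. Let each $h$-consumer value one uniformly chosen product at $w>1/\alpha_h$ and the rest at zero. For any $n$, let $H$ have an atom of mass $1/n$ at $w$, with the remaining mass distributed so that $H([y,\bar p])=n^{-1}y^{-1/(n-1)}$ for $y\in[n^{1-n},1]$.

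Each firm draws its prices for $l$-consumers from $H$. It charges its own $h$-customers $w$ and gives other $h$-consumers the rest of $H$. Proposition 2 shows that this is an equilibrium. Take $K_i=\alpha_ln^{1-n}$, and let $\lambda_{i,l}$ equal $n^{1-n}$ on $[0,1]$, fall linearly to zero at $w$, and stay there. The equilibrium is not neutral.

## 5 Extensions

### 5.1 Other Restrictions on Offers

A regulator might compare only mean prices, or tolerate small disparities. Such rules permit every non-discriminatory pricing rule.

**Proposition 3.** *Suppose $s\le1$. Each firm has a non-discriminatory rule that earns at least $\Pi_i^0$ against all rules of its rivals. Hence no regulation that permits all non-discriminatory rules has an equilibrium with consumer surplus above the benchmark.*

### 5.2 Many Similar Groups

With many groups, $s$ may exceed one even though the groups barely differ. The total mass $\|\bar\mu_i\|\le s_i$ accounts for their overlap.

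**Proposition 4.** *Suppose $\|\bar\mu_i\|<1$ for all $i$. Then Theorem 1(i)–(iii) and Theorem 2(ii) hold with $s_i$ replaced by $\|\bar\mu_i\|$ and $s$ by $\max_i\|\bar\mu_i\|$.*

### 5.3 Non-Discriminatory Outcomes

Strack and Yang also consider requiring the joint law of the price and the purchase decision to be the same in every group. Call firm $i$'s rule *admissible* if, given its rivals' rules, this holds for its own price and sales. An *outcome-constrained equilibrium* is a profile in which each rule is admissible and is the most profitable admissible rule for its firm.

**Proposition 5.** *Suppose each firm's benchmark share is the same in all groups. There is an outcome-constrained equilibrium in which $U\ge v_{(2)}$ almost surely and firm $i$ earns $\int_0^{\bar p}\min_\theta\mathbb P_\theta[d_i\ge y]\,dy$. In this equilibrium, consumer surplus strictly exceeds the benchmark unless every $d_i$ has the same law in all groups.*

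Under monopoly, moving from the price constraint to the outcome constraint hurts the low-value group (Strack and Yang 2025, Proposition 5). Competition can reverse this comparison. In the markets of Theorem 3(i), that group gets nothing under the price constraint. It keeps its benchmark surplus in the equilibrium of Proposition 5.

## 6 Conclusion

When fully informed firms compete and $s\le1$, equalizing offered prices cannot raise consumer surplus. Its effect ranges from none to perfect collusion. In this model, the distinction between regulating offers and regulating transactions matters because rejected offers are the source of competitive pressure.

The analysis assumes that firms observe values and that quotes to all consumers count toward compliance. We have not computed equilibrium strategies in general when (N) fails. We also do not claim that (N) is necessary in asymmetric markets with three or more firms.

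## Appendix

We use three observations throughout. First, cutting a price never loses a sale, and a positive price $d_i$ always sells. Therefore
$$R_i(\omega,q)\ge R_i(\omega,p)-(p-q)\ \text{ for }q\le p,\qquad R_i(\omega,d_i)=d_i.\tag{A.1}$$

Second,
$$R_j^*(\omega)=0<v_j\ \Longrightarrow\ \text{some other firm offers $\omega$ surplus at least $v_j$ with probability one.}\tag{A.2}$$
Otherwise, for some $\varepsilon\in(0,v_j)$, each rival offers less than $v_j-\varepsilon$ with positive probability. By independence, the price $\varepsilon$ then earns positive revenue.

Third, suppose the law of a random variable first-order dominates a law $H$. Then the quantile coupling gives a weakly smaller random variable with law $H$. We call this *lowering* the variable to $H$.

### A.1 Existence and Representation

**Proof of Proposition 1.** Round values down to multiples of $\bar p/N$, restrict prices to such multiples, and ignore $r$. The non-discriminatory rules form nonempty polytopes and profits are multilinear. By Kakutani's theorem, there is an equilibrium $\sigma^N$, with profits $\Pi_i^N$.

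Let $X=[0,\bar v]^n\times\Delta(P)^n$, a compact metrizable space under weak convergence. Let $Q_\theta^N$ be the law, in group $\theta$, of the rounded value vector together with the $n$ price lotteries that $\sigma^N$ assigns to it. Along a subsequence, $Q_\theta^N\to Q_\theta$ for every $\theta$.

The $v$-marginal of $Q_\theta$ is $F_\theta$. Any probability kernel into a standard Borel space can be realized using an independent uniform variable. Using $r$, we therefore obtain rules $\sigma_i$ such that $x=(v,\sigma_1(\omega),\dots,\sigma_n(\omega))$ has law $Q_\theta$ in group $\theta$. Each group's price distribution is the limit of those under $\sigma^N$, so these rules are non-discriminatory.

A buyer pays the largest price among her surplus-maximizing offers. Payment is thus a bounded upper semicontinuous function of values and prices, and expected payment is upper semicontinuous on $X$. Hence
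$$\limsup_N\sum_i\Pi_i^N\le\sum_i\Pi_i(\sigma).\tag{A.3}$$

Let $\underline R_i(x,p)$ be firm $i$'s revenue if it loses all ties, including those with not buying. This function is lower semicontinuous. Fix $\delta>0$ and a non-discriminatory deviation $\sigma_i'$, with price $p'$.

By Skorokhod's theorem, within each group we can couple $x$ with $x^N\sim Q_\theta^N$ so that $x^N\to x$ in probability. Let $p^N$ be $(p'-\delta)^+$ rounded down to the grid. The conditional law of $p^N$ given $(\theta,x^N)$ is a rule in the finite game. It is non-discriminatory, because $p^N$ is a function of $p'$. Therefore
$$\liminf_N\Pi_i^N\ge\liminf_N\mathbb E[\underline R_i(x^N,p^N)]\ge\mathbb E[\underline R_i(x,(p'-\delta)^+)]\ge\Pi_i(\sigma_i',\sigma_{-i})-\delta .$$

With (A.3), this shows that the best-response profits against $\sigma$ sum to at most $\sum_i\Pi_i(\sigma)$. Each is at least $\Pi_i(\sigma)$, so $\sigma$ is an equilibrium. ∎

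**Proof of Proposition 2.** Under (1), every non-discriminatory rule pays the expected fee $K_i$. A rule that maximizes revenue net of fees type by type is therefore a best response.

Conversely, fix an equilibrium and a firm. Drop the firm's index, and write $\Pi(\sigma')$ for its profit from any rule $\sigma'$. Let $\mathcal L$ be the set of families
$$\lambda_\theta(p)=p-w_\theta(p)/\alpha_\theta,$$
where each $w_\theta$ is nondecreasing, $w_\theta(0)=0$, and $\sum_\theta w_\theta(p)=p$. Each $w_\theta$ is 1-Lipschitz, so $\mathcal L$ is convex and compact in the uniform norm. Every member satisfies $\sum_\theta\alpha_\theta\lambda_\theta=0$.

For any rule $\sigma'$, with price $p'$,
$$\mathbb E[\lambda_\theta(p')]=\mathbb E[p']-\int_0^{\bar p}\sum_\theta w_\theta'(y)\,\mathbb P_\theta[p'\ge y]\,dy .$$
The derivatives $(w'_\theta(y))_\theta$ range over all measurable choices of probability vectors. Thus
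$$\max_{\lambda\in\mathcal L}\mathbb E[\lambda_\theta(p')]=\mathbb E[p']-\int_0^{\bar p}\min_\theta\mathbb P_\theta[p'\ge y]\,dy.\tag{A.4}$$

In each group, lower $p'$ to the law whose tail is $\min_\theta\mathbb P_\theta[p'\ge y]$. The resulting rule is non-discriminatory. By (A.1), the profit lost is at most (A.4). Consequently,
$$\sup_{\sigma'}\min_{\lambda\in\mathcal L}\big\{\Pi(\sigma')-\mathbb E[\lambda_\theta(p')]\big\}$$
is at most the equilibrium profit, and the equilibrium rule attains it.

The objective is affine in each argument and continuous on the compact convex set $\mathcal L$. The set of rules is convex. Under these conditions, the minimax theorem of Fan (1953) allows us to exchange the supremum and the minimum. So for some $\lambda\in\mathcal L$, the equilibrium rule maximizes $\mathbb E[R(\omega,p')-\lambda_\theta(p')]$ among all rules.

By (A.1) and continuity of $\lambda_\theta$, the pointwise supremum can be taken over rational prices. It is therefore measurable and has measurable approximate maximizers, so the equilibrium rule attains it almost surely. Subtracting from each $\lambda_\theta$ its minimum gives (1). ∎

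**Proof of Lemma 1.** Part (i) follows from (1) and Proposition 2. Moreover, almost surely,
$$p_i\ge R_i(\omega,p_i)=\phi_i(\omega)+\lambda_{i,\theta}(p_i)\ge\lambda_{i,\theta}(p_i).\tag{A.5}$$
Thus $H_i$-almost every $p$ satisfies $p\ge\lambda_{i,\theta}(p)$ for all $\theta$. Averaging over $\theta$ gives (ii).

For (iii), fix a type at which all firms' prices are almost surely optimal. Suppose two firms $i$ and $j$ have revenues bounded away from zero. Then their prices are positive, and for some $\delta>0$ almost all of these prices sell with probability at least $\delta$.

Let $a_i$ be the essential infimum of $u_i=v_i-p_i$, and define $a_j$ likewise. Letting $u_i$ approach $a_i$ and using right-continuity gives $\mathbb P[u_j\le a_i\mid\omega]\ge\delta$. The same holds with $i$ and $j$ exchanged. So $a_i=a_j=a$, and both firms have an atom at $a$.

These offers sometimes sell. Hence $a\ge0$, and with positive probability the two firms tie at $a$ while no other firm offers more. At least one of them sometimes loses on this event. A slight price cut raises its revenue by a discrete amount, while its fee changes continuously. This contradicts optimality. The claim about rents follows from (A.5).

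For (iv), all fees vanish, so $\phi_i=R_i^*$. By (iii), one of the two highest-ranked firms has $R_i^*=0$. By (A.2), $U\ge v_{(2)}$, so payment is at most $d$. But $\sum_i\Pi_i=\sum_i\mathbb E[R_i^*]\ge\mathbb E[d]$. Hence payment equals $d$ and $U=v_{(2)}$ almost surely. ∎

### A.2 Proofs of Main Results

**Proof of Theorem 1.** By Lemma 1(i), (A.1), and the identity $\mathbb E[m_i/\alpha_\theta]=s_i$,
$$\Pi_i=K_i+\mathbb E[\phi_i]\ge K_i+\mathbb E[m_i\phi_i]\ge(1-s_i)K_i+\mathbb E[m_iR_i^*]\ge(1-s_i)K_i+\Pi_i^0.\tag{A.6}$$
This proves (i).

Surplus plus payment never exceeds $v_{(1)}$. Therefore
$$\mathrm{Loss}-\mathrm{Gain}\ge\sum_i(\Pi_i-\Pi_i^0)\ge\sum_i(1-s_i)K_i.\tag{A.7}$$
By (A.5), type $\omega$ pays in expectation at least $\sum_im_i\phi_i\ge d-\sum_im_iK_i/\alpha_\theta$. Her gain is thus at most $\sum_im_iK_i/\alpha_\theta$, and so $\mathrm{Gain}\le\sum_is_iK_i$. Since $(1-s)s_i\le s(1-s_i)$, we obtain
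$$(1-s)\,\mathrm{Gain}\le s\,(\mathrm{Loss}-\mathrm{Gain}),$$
which is (ii).

For (iii), if industry profit exceeds the benchmark, (A.7) shows that consumer surplus strictly falls. Otherwise, (A.6) holds with equality for every firm. For almost every $\omega$, then,
$$\phi_i=0\ \text{ if }m_i<1,\qquad R_i^*=d\ \text{ if }m_i>0.\tag{A.8}$$

Fix such a type with $v_{(2)}>0$, at which the price floors of Lemma 1(ii) hold. Let $i$ be its first-ranked firm. If every rival's surplus offer were bounded away from $v_{(2)}$, we would have $R_i^*>d$. So some rival $j$ with $v_j=v_{(2)}$ has zero in the support of its price.

Lemma 1(ii) gives $K_j=0$. Because $m_j<1$, it follows that $R_j^*=\phi_j=0$. By (A.2), $U\ge v_{(2)}$, and this also holds when $v_{(2)}=0$. Payment is therefore at most $d$ and has mean $\mathbb E[d]$. The equilibrium is neutral.

For the converse, let $s_{j,\theta}$ be the prescribed shares, and suppose $s_i>1$. Choose distinct numbers $\varepsilon_\theta\in[0,\varepsilon]$, where $0<\varepsilon<(s_i-1)\min_\theta\alpha_\theta$. In group $\theta$, let a fraction $s_{j,\theta}$ value product $j$ at $1+\varepsilon_\theta$ and all others at zero. The remaining consumers value nothing. Benchmark consumer surplus is zero.

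Suppose an equilibrium also had zero consumer surplus. The fraction $q_\theta\le s_{i,\theta}$ of group $\theta$ that pays firm $i$ a positive price would be at most $H_i(\{1+\varepsilon_\theta\})$. So $\sum_\theta q_\theta\le1$, and
$$\Pi_i\le\sum_\theta\alpha_\theta q_\theta+\varepsilon\le\sum_\theta\alpha_\theta s_{i,\theta}-(s_i-1)\min_\theta\alpha_\theta+\varepsilon<\sum_\theta\alpha_\theta s_{i,\theta}.$$
The uniform price $1$ earns the last amount, a contradiction. ∎

**Proof of Theorem 2.** *(i)* Let firm $i$ privately draw $Y_i\in P$ with $\mathbb P[Y_i\ge y\mid\omega]=\kappa_i(\omega,y)$ for $y\in(0,\bar p]$. Note that $\kappa_i=0$ when $d_i>0$. Letting $y\downarrow0$ in (N) gives $\|\nu_{i,\theta}\|\le1-\|\mu_{i,\theta}\|$, so $\|\bar\mu_i\|\le1$.

In group $\theta$, consider the law of $Y_i$ restricted to the event $\{d_i=0\}$. It has the same mass as $\nu_{i,\theta}+(1-\|\bar\mu_i\|)\delta_0$, and by (N) it has weakly larger tails. On this event, obtain $p_i$ by lowering $Y_i$ to that measure. When $d_i>0$, set $p_i=d_i$. Every group then faces the law $\bar\mu_i+(1-\|\bar\mu_i\|)\delta_0$.

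Whenever $v_{(1)}>0$, the first-ranked firm charges $d$, and no other firm can sell at a positive price. Suppose the first firm charges $d+y$ instead, with $0<y\le v_{(2)}$. It sells only if the runner-up quotes at least $y$, which has probability at most $d/(d+y)$. Higher prices never sell. No deviation is profitable, and the outcome is neutral.

*(ii)* By Theorem 1(iii), it suffices to derive (N) from a neutral equilibrium. In such an equilibrium (A.8) holds, and $p_i=d_i$ whenever $d_i>0$. So $H_i\ge\mu_{i,\theta}$ for all $\theta$, and hence $H_i\ge\bar\mu_i$. Fix $y>0$ and put $T_i=\mathbb P[p_i\ge y\mid\omega]\,\mathbf 1\{d_i=0\}$. Then
$$\nu_{i,\theta}([y,\bar p])\le(H_i-\mu_{i,\theta})([y,\bar p])=\mathbb E_\theta[T_i].\tag{A.9}$$
We claim that $\sum_iT_i\le\sum_i\kappa_i(\omega,y)$ almost surely. There are three cases.

- Suppose $v_{(2)}=0$. Then $\kappa_i=1$ whenever $d_i=0$.
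- Suppose $v_{(2)}>0$ and $d_i>0$. Put $y'=\min\{y,v_{(2)}\}$. Firm $i$ would sell at $d+y'$ whenever all rivals quote at least $y$. So (A.8) gives $\prod_{j\ne i}T_j\le d/(d+y')$. The union bound gives $\sum_{j\ne i}T_j\le n-2+\prod_{j\ne i}T_j$, and $T_i=0$.
- Suppose $v_{(2)}>0$ and $d=0$. Every firm with the highest value has $R_i^*=0$. Applying (A.2) to one of them yields another that surely charges zero. Applying it to that firm yields a second such firm. Hence $\sum_iT_i\le n-2$.

When $n=2$, each case gives $T_i\le\kappa_i$ firm by firm, and (A.9) implies (N). In a symmetric market, neither side of (N) depends on $i$. Summing (A.9) over firms then implies (N). ∎

**Proof of Corollary 1.** The first claim follows from $s\le k/n$. For the second, the left side of (N) is at most $\sum_{\theta'\ne\theta}\|\mu_{i,\theta'}\|\le(k-1)/n$. The right side is at least $(n-2)/n$, the probability of ranking third or lower.

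If $n<k$, the converse construction in Theorem 1 with shares $1/n$ is symmetric and raises consumer surplus. If $n=k$, let one group value all products at $1$. Let consumers in each other group value only one uniformly chosen product, at a positive level that differs across these groups. For the first group and small $y$, (N) would require $(n-1)/n\le(n-2)/n$. By Theorem 2(ii), no equilibrium is neutral. ∎

**Proof of Theorem 3.** In case (ii), take any sequence of equilibria with $t\to\infty$. In case (i), take any equilibrium and regard it as a constant sequence. Call a price *low* if it is at most $1$.

*Step 1: low offers are scarce.* By (A.5) in group $l$, we have $\lambda_{i,l}(p)\le p\,\mathbf 1\{p\le1\}$ for $H_i$-almost every $p$. For an $h$-consumer, Lemma 1(i) gives $R_i(\omega,p_i)-\lambda_{i,h}(p_i)\ge d_i-K_i/\alpha_h$. Combining these with (1),
$$\alpha_hR_i(\omega,p_i)+\alpha_l\,p_i\mathbf 1\{p_i\le1\}\ge\alpha_hd_i .$$
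At a low price, the left side is at most $1$. So, almost surely in group $h$,
$$d_i>1/\alpha_h\ \Longrightarrow\ p_i>1\ \text{ and }\ R_i(\omega,p_i)\ge d_i.\tag{A.10}$$
In both cases of the theorem, it follows that
$$H_i([0,1])\le\tfrac12+o(1).\tag{A.11}$$

*Step 2: low offers earn little from group $h$.* Let $\rho_j=\mathbb E_h[R_j(\omega,p_j)\mathbf 1\{p_j\le1\}]$. In case (i), $\rho_j=0$ by (A.10). In case (ii), we may assume $H_j([0,1])>0$, so that $K_j\le1$ by Lemma 1(ii).

Consider an $h$-consumer with $d>1/\alpha_h$. If she prefers $j$, she gets no low offer from $j$. If she prefers the other firm $i$, then (A.10) and Lemma 1(iii) give $\phi_j=0$, and so $R_j^*\le1/\alpha_h$. For every $y>0$, this implies
$$\mathbb P[p_i>d+y\mid\omega]\le\frac1{\alpha_hy}.$$
Indeed, if $y\le v_j$, firm $j$ would sell at price $y$ on this event. If $y>v_j$, the event requires $p_i>v_i$, which (A.10) excludes.

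When $p_i\le d+y$, (A.10) shows that firm $i$ sells with probability at least $d/(d+y)$. Firm $j$ therefore sells with probability at most $1/(\alpha_hy)+y/d$. Taking $y=\sqrt{d/\alpha_h}$ gives
$$\rho_j\le\mathbb E_h\big[\min\{1,\,2/\sqrt{\alpha_hd}\}\big]\to0,$$
because $d$ is almost surely positive and proportional to $t$.

*Step 3: low offers to group $l$ carry an almost constant fee.* Put $\Lambda_i=K_i/\alpha_l$ and $g_i=(\Lambda_i-\lambda_{i,l}(p_i))\mathbf 1\{p_i\le1\}\ge0$. By (1), non-discrimination, and (A.5),
$$\mathbb E_l[g_i]=\frac{\alpha_h}{\alpha_l}\,\mathbb E_h\big[\lambda_{i,h}(p_i)\mathbf 1\{p_i\le1\}\big]\le\frac{\alpha_h}{\alpha_l}\rho_i\to0 .$$
A low offer to an $l$-consumer satisfies $p_i\ge\phi_i+\Lambda_i-g_i$, by (A.5). Using Lemma 1(i) and $R_i^*\le1$, every offer to an $l$-consumer almost surely satisfies
$$p_i\ge\min\{1,\Lambda_i\}-g_i\qquad\text{and}\qquad p_i\ge R_i^*-g_i.\tag{A.12}$$

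*Step 4: neither firm poaches.* From here on, random variables converge in probability within group $l$. Pass to a subsequence with $\min\{1,\Lambda_i\}\to a_i$, and label the firms so that $a_1\le a_2$. Let $A_i$ be the event that the consumer prefers $i$. Call firm $j$ *passive* if $(v_j-p_j)^+\to0$ on its rival's set $A_i$.

If $j$ is passive, then on $A_i$ any price a fixed amount below $v_i$ sells with probability tending to one. So $R_i^*\to v_i$ on $A_i$, and (A.12) gives $U\to0$ there. It remains to show that both firms are passive. Either of the following conditions makes firm $i$ passive.

(a) $a_i\ge b$. This suffices by (A.12), since $v_i\le b$ on the rival's set.

(b) $a_i<b$, and on $A_i$ we have $(Z-R_i^*)^+\to0$ for some fixed function $Z(v)>a_i$. In this case $R_i^*>\Lambda_i$ on all but a vanishing part of $A_i$. Wherever that holds, the rent is positive, so the firm's offer is almost surely low. Since $\mathbb P_l[A_i]=1/2$, (A.11) leaves a vanishing mass of low offers for the rival's set.

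If $a_1\ge b$, both firms satisfy (a). Otherwise, (A.12) gives $(a_1-p_2)^+\to0$. Firm 1 then satisfies (b) with $Z=\min\{v_1,\,d+a_1\}$, which exceeds $a_1$ on $A_1$. So firm 1 is passive, and $R_2^*\to v_2\ge b$ on $A_2$. Firm 2 thus satisfies either (a), or (b) with $Z=v_2$.

Every sequence therefore has a subsequence with $\mathbb E_l[U]\to0$, which proves (ii).

In case (i), we have shown that $U=0$ in group $l$, and (A.10) gives $U=0$ in group $h$. No firm offers positive surplus, so $R_i^*=v_i$. By (A.6), industry profit is at least $\sum_i\mathbb E[m_iv_i]=\mathbb E[v_{(1)}]$. Almost every consumer therefore pays $v_{(1)}$. ∎

**Proof of Theorem 4.** We bound the total fees paid for one consumer. If $v_{(1)}=0$, they are zero by (A.5). Otherwise, (2) lets us assume $d>0$.

Fix such a type, and label the firms so that $v_1>v_2\ge\cdots\ge v_n$. Probabilities below are conditional on this type. Put
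$$\Lambda_j=K_j/\alpha_\theta,\qquad u_j=v_j-p_j,\qquad u^*=\max_{j\ge2}u_j,\qquad B(u)=\mathbb P[u^*\le u].$$
Firm 1 wins ties. Its rivals' total revenue is therefore at most $\mathbb E[\psi(u^*)]$, where
$$\psi(u)=(v_2-u)^+\,\mathbb P[u_1<u]\,\mathbf 1\{u\ge0\}\le v_1 .$$

Suppose $\psi(u)>0$. We claim that
$$\psi(u)B(u)\le\Lambda_1+\Lambda_2\qquad\text{and}\qquad B(u-)\ge\frac{d-\Lambda_1}{v_1}.\tag{A.13}$$

For the first inequality, Lemma 1(iii) gives $\phi_1=0$ or $\phi_2=0$. If $\phi_1=0$, then $\psi(u)B(u)\le(v_1-u)B(u)\le R_1^*\le\Lambda_1$. If $\phi_2=0$, firm 2 could offer slightly more surplus than $u$ and sell with probability at least $\mathbb P[u_1<u]B(u)$. Hence $\psi(u)B(u)\le R_2^*\le\Lambda_2$.

For the second inequality, firm 1 has an optimal offer with surplus strictly below $u$. That offer earns at most $v_1B(u-)$, and it earns at least $\phi_1\ge d-\Lambda_1$.

Represent $u^*$ as the $\xi$-quantile of $B$, with $\xi$ uniform on $[0,1]$. Then $B(u^*-)\le\xi\le B(u^*)$. By (A.13),
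$$\mathbb E[\psi(u^*)]\le\int_{(d-\Lambda_1)^+/v_1}^{d/v_1}v_1\,d\xi+\int_{d/v_1}^1\frac{\Lambda_1+\Lambda_2}{\xi}\,d\xi\le\Lambda_1+(\Lambda_1+\Lambda_2)\,z(v).$$
Each rival's fee is at most its revenue, and firm 1's fee is at most $\Lambda_1$. Total expected fees for this type are thus at most $2\Lambda_1+(\Lambda_1+\Lambda_2)z(v)$.

Now restore the original labels and average over types. Firm $i$'s average fee is $K_i$, so
$$\sum_iK_i\le\sum_iK_i\Big(2s_i+\sum_\theta\mathbb E_\theta\big[z\,\mathbf 1\{i\text{ is first or second}\}\big]\Big).$$
By (2), every $K_i$ is zero. Lemma 1(iv) gives neutrality.

In a symmetric market, the left side of (2) is at most $(2k+2\sum_\theta\mathbb E_\theta[z])/n$. Under the density bound, a union bound over the identity of the first firm gives $\mathbb P_\theta[d<\varepsilon]\le nM\varepsilon$. Hence
$$\mathbb E_\theta[z]\le\int_0^\infty\min\{1,\,nM\bar ve^{-x}\}\,dx=1+\ln(nM\bar v).\qquad∎$$

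### A.3 Proofs for the Extensions

**Proof of Proposition 3.** We have $\|\bar\mu_i\|\le s_i\le1$. Let firm $i$ charge $d_i$ whenever $d_i>0$. Among the other consumers of group $\theta$, let it distribute prices according to $\nu_{i,\theta}+(1-\|\bar\mu_i\|)\delta_0$. This rule is non-discriminatory, and by (A.1) it earns at least $\Pi_i^0$. Equilibrium consumer surplus is therefore at most $\mathbb E[v_{(1)}]-\sum_i\Pi_i^0=\mathbb E[v_{(2)}]$. ∎

**Proof of Proposition 4.** Let $e_i=\lambda_{i,\theta}(d_i)\mathbf 1\{d_i>0\}$. Then $\phi_i\ge d_i-e_i$, and by (1),
$$\mathbb E[e_i]=\sum_\theta\alpha_\theta\int\lambda_{i,\theta}\,d\mu_{i,\theta}\le K_i\|\bar\mu_i\| .$$
This gives $\Pi_i\ge\Pi_i^0+(1-\|\bar\mu_i\|)K_i$. A consumer's gain is at most $\sum_ie_i$, so $\mathrm{Gain}\le\sum_i\|\bar\mu_i\|K_i$. Theorem 1(ii) follows as before.

If industry profit equals the benchmark, every $K_i$ is zero. The equilibrium is then neutral, and $R_i^*=\phi_i=d_i$ almost surely. This gives Theorem 1(iii) and (A.8), which are the only consequences of $s\le1$ used in the proof of Theorem 2(ii). ∎

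**Proof of Proposition 5.** In each group, obtain $p_i$ by lowering $d_i$ to the law with tail $\min_\theta\mathbb P_\theta[d_i\ge y]$. Every consumer buys a highest-valued product and pays at most $d$, and every positive offer is accepted.

Firm $i$ sells to a fraction $\mathbb E_\theta[m_i]+\frac1n\big(1-\sum_j\mathbb E_\theta[m_j]\big)$ of group $\theta$. This does not depend on $\theta$. Its rule is therefore admissible, and it earns the stated profit.

Against these rivals, a sale at a positive price $p$ requires $p\le d_i$. Under any admissible deviation, the probability of selling at a price of at least $y>0$ is the same in all groups. It is thus at most $\min_\theta\mathbb P_\theta[d_i\ge y]$. Integrating over $y$ shows that the deviation is not profitable.

Finally, the allocation is efficient, and firm $i$'s profit is strictly below $\Pi_i^0$ unless $d_i$ has the same law in all groups. This proves the last claim. ∎
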